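# On the Price of Symmetry in Hamming Ranking for Inner Product Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a hash needs so that sorting by Hamming distance respects inner product gaps of $\epsilon$, each with failure probability $\delta$. The symmetric hash SIMPLE-LSH of Neyshabur and Srebro (2015) does this in $\mathbb R^d$ with $O(\ell/\epsilon^2)$ bits, where $\ell=\min\{d,\log(1/\delta)\}$. We prove that for $\delta\le\epsilon^2$ no symmetric code is shorter by more than a factor $O(\log^3(1/\epsilon))$, however its bits are chosen or correlated. This holds as soon as $d\ge C\log(1/\epsilon)$, and the exponent in $\delta\le\epsilon^2$ is sharp. Asymmetric codes escape the bound, with $O(d+\sqrt{d\ell}/\epsilon)$ bits, but only if their bits are dependent.

## 1 Introduction

In Maximum Inner Product Search (MIPS) we are given a database in the unit ball of $\mathbb R^d$ and a unit query $q$, and we look for an item $x$ with large $q^\top x$. Shrivastava and Li (2014) approached the problem with an asymmetric locality sensitive hash (ALSH), which treats queries and items differently. Neyshabur and Srebro (2015) showed that a single mapping is enough. Their SIMPLE-LSH lifts the ball to a sphere (Bachrach et al., 2014) and applies a random hyperplane (Charikar, 2002). They concluded that asymmetry brings no advantage in this setting.

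That conclusion rests on the collision probability of one hash symbol. Their experiments measure something else: every vector receives a code of length $K$, and the database is sorted by Hamming distance to the query. We ask the question this protocol suggests. *Is SIMPLE-LSH the shortest code that sorts correctly, and does symmetry cost anything in length?*

Existing lower bounds do not answer this. Yi et al. (2015) showed that data-oblivious binary embeddings of $n$ points with error $\epsilon$ need $\Omega(\epsilon^{-2}\log n)$ bits, whatever the decoder. Such a bound requires high dimension, since $O(d\log(1/\epsilon))$ bits suffice with an unrestricted decoder (see Alon and Klartag, 2017). Their second bound is specific to Hamming distance, but it uses $2n$ points in dimension $n$, and so grows only like $\log d$. Other bounds apply to hyperplane codes alone (Bilyk and Lacey, 2017; Dirksen et al., 2022). Noise shaping improves on $1/\epsilon^2$ by abandoning Hamming distance (Huynh and Saab, 2020). Neyshabur et al. (2013) separated symmetric from asymmetric code lengths, but for a specially constructed finite similarity matrix.

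We first show that independent repetitions of a binary hash, symmetric or not, improve on SIMPLE-LSH by at most a constant factor (Section 3). Our main result is a lower bound of $\Omega(\ell/(\epsilon^2\log^3(1/\epsilon)))$ for *all* symmetric codes with $\delta\le\epsilon^2$ (Section 4). It assumes only that the order is right, with no prescribed relation between Hamming distance and inner product. The restriction on $\delta$ is necessary, as we show with a much shorter symmetric code for larger $\delta$. Finally, we give an asymmetric code that is polynomially shorter than the lower bound allows (Section 5). So asymmetry does help for MIPS, in a way that single-symbol collision probabilities do not reveal.

## 2 Ranking Codes

Let $\mathcal X_\bullet$ be the unit ball and $\mathcal Y_\circ$ the unit sphere of $\mathbb R^d$. A **code** of length $K$ is a random pair of mappings $f:\mathcal X_\bullet\to\{\pm1\}^K$ and $g:\mathcal Y_\circ\to\{\pm1\}^K$, jointly measurable in the seed and the argument. It is **symmetric** if $f=g$ on $\mathcal Y_\circ$, and we then write $h$ for both. The **score** $G(q,x)=g(q)^\top f(x)$ is $K$ minus twice the Hamming distance.

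**Definition 1 (Ranking code).** A code is **$(\epsilon,\delta)$-ranking** if for all $q\in\mathcal Y_\circ$ and $x,x'\in\mathcal X_\bullet$,
$$q^\top x\ge q^\top x'+\epsilon\quad\Longrightarrow\quad\mathbb P[G(q,x)\le G(q,x')]\le\delta .$$

Among $n$ items, the top-scoring one is then within $\epsilon$ of optimal with probability at least $1-n\delta$. Thus $\delta\le\epsilon^2$ is the relevant range for databases with more than $1/\epsilon^2$ items.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\ell=\min\{d,\log(1/\delta)\}$. We assume that $d\ge12$, that $0\le\delta\le1/8$, and that $\epsilon$ is below a small absolute constant.

A bit of SIMPLE-LSH is $\operatorname{sign}(a^\top[x;\sqrt{1-\|x\|^2}])$ with $a$ Gaussian, and it collides with probability $1-\arccos(q^\top x)/\pi$. By Hoeffding's inequality, $O(\log(1/\delta)/\epsilon^2)$ such bits are $(\epsilon,\delta)$-ranking. By the Vapnik–Chervonenkis theorem, some fixed draw of $O(d/\epsilon^2)$ bits is $(\epsilon,0)$-ranking. The benchmark is therefore $O(\ell/\epsilon^2)$.

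Our lower bounds use spherical harmonics. Let $(A_tF)(q)$ be the average of $F$ over unit vectors $x$ with $q^\top x=t$. On harmonics of degree $k$, the operator $A_t$ is multiplication by the Gegenbauer polynomial $P_k(t)$, where $|P_k|\le P_k(1)=1$. We write $\sigma=\sqrt{1-t^2}$. Norms $\|\cdot\|_p$ of functions of $(q,x)$, or of $t=q^\top x$, refer to independent uniform unit vectors. The following standard facts are derived in Appendix A.

**Lemma 1.**

- (a) $|P_k'(t)|\le C\sigma^{-4}$, and $|P_k(0)|\le1/2$ for $k\ge1$.
- (b) $P_k(\cos\theta)=\sum_{j=0}^kc_{kj}\cos j\theta$, with $c_{kj}\ge0$ and $\sum_jc_{kj}=1$.
- (c) $\|\sigma^{-5}\|_{2p}\le C$ for integers $1\le p\le d/12$.
- (d) $\|P_k\|_2^{-2}\ge\binom{k+d-2}{k}$, and $\|P_k\|_{2p}\le(2/3)^k+2e^{-(d-1)/8}+(2e^{-d/8})^{1/(2p)}$.

## 3 No Gain from Independent Bits

The usual way to obtain a code from an ALSH is to draw it $K$ times.

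**Theorem 3.1.** If an $(\epsilon,\delta)$-ranking code consists of $K$ independent copies of a one-bit hash $(f,g)$, then $K\ge c\log(1/\delta)/\epsilon^2$.

*Proof.* For a triple as in Definition 1, let $a$ and $b$ be the probabilities that $g(q)(f(x)-f(x'))/2$ equals $1$ and $-1$. The code fails when the sum $\Sigma$ of $K$ copies of this variable is at most $0$. Since $\delta<1/2$, we have $a>b$. So $\mu(q,x)=\mathbb E\,g(q)f(x)$ increases whenever $q^\top x$ increases by at least $\epsilon$.

Draw $q$ uniformly, and then independent uniform unit vectors $x,x'$ with $q^\top x=\epsilon$ and $q^\top x'=0$. By the monotonicity just shown,
$$0<2(a-b)=\mu(q,x)-\mu(q,x')\le\mathbb E\,g(q)\big((A_{2\epsilon}-A_{-\epsilon})f\big)(q).$$
Let $w_k$ be the expected squared norm of the degree $k$ part of $f$ on the sphere, and let $W=\sum_{k\ge1}w_k$. By Lemma 1(a), the average of $(a-b)^2$ over our triples is at most $C\epsilon^2W$. The average of $a+b=\mathbb P[f(x)\ne f(x')]$ is
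$$\tfrac12\sum_kw_k\big(1-P_k(\epsilon)P_k(0)\big)\ge W/4 .$$
Hence some triple has $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)\le C\epsilon^2$.

For this triple, let $\mathbb P'$ be the law with $a$ and $b$ exchanged. The Hellinger affinity of a single copy is $1-(\sqrt a-\sqrt b)^2$, so Le Cam's inequality gives
$$2\delta\ge\mathbb P[\Sigma\le0]+\mathbb P'[\Sigma>0]\ge\tfrac12(1-C\epsilon^2)^{2K}.\qquad\square$$

## 4 Symmetric Codes

We now allow arbitrary dependence between bits. The lower bound has three steps. Correct ranking forces the score to be nearly a function of the inner product. The triangle inequality forces the code to have substantial weight at high frequencies. A rank argument then shows that this high-frequency part perturbs the scores too much unless $K$ is large. Only unit vectors are used until Section 4.4.

### 4.1 From Ranking to Estimation

For a realization $h$, let $a_k$ be the squared $L^2$ norm of its degree $k$ part, summed over the $K$ coordinates. Define
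$$\psi(t)=\sum_{k\ge0}a_kP_k(t),\qquad R=\sum_{k\ge1}a_k,\qquad D=K-G .$$
Then $\psi(t)$ is the mean score of pairs with inner product $t$, and $0\le K-\psi\le2R$. The function $D$ satisfies the triangle inequality.

Definition 1 compares pairs that share a query. Symmetry lets us compare unrelated pairs.

**Lemma 2.** Let $h$ be symmetric and $(\epsilon,\delta)$-ranking on unit vectors, and let $q^\top x=t$ with $\sigma^3\ge64\epsilon$. If $q'^\top x'\ge t+16\epsilon/\sigma$, then
$$\mathbb P[G(q',x')\le G(q,x)]\le16\delta/\sigma .$$
If $q'^\top x'\le t-16\epsilon/\sigma$, the same bound holds for $\mathbb P[G(q',x')\ge G(q,x)]$.

*Proof.* Let $n=\lceil2\pi/\sigma\rceil$, so that $2n+1\le16/\sigma$. Since $16\epsilon/\sigma\le\sigma^2/4$,
$$\sqrt{1-s^2}\ge\sigma/2\quad\text{whenever }|s-t|\le16\epsilon/\sigma. \tag{1}$$
As $n\ge2$ and $n\sigma/2\ge\pi$, there is a path $x=y_0,\dots,y_n=q'$ on the sphere with every step of angle exactly $\sigma/2$. Choose unit vectors $z_i$ with
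$$y_{i-1}^\top z_i=t+(2i-1)\epsilon,\qquad z_i^\top y_i=t+2i\epsilon .$$
By (1), the two prescribed angles lie in $[\sigma/2,\pi-\sigma/2]$ and differ by at most $2\epsilon/\sigma\le\sigma/2$. So the required spherical triangles exist.

Along the path $q,y_0,z_1,y_1,\dots,z_n,y_n,x'$, the inner product grows by at least $\epsilon$ from each edge to the next. Apply Definition 1 to every two consecutive edges, with their common vertex as the query. Since $G$ is symmetric, the scores increase strictly along the path, except with probability $(2n+1)\delta$. For the second claim, use decreasing inner products. $\square$

Scores may vary on a scale much smaller than $K$, so we must also control their size when the code fails.

**Lemma 3.** Suppose a symmetric $(\epsilon,\delta)$-ranking code of length $K$ exists, with $\delta\le c$. Then there is a symmetric code of length $K$ that is $(\epsilon,C\delta)$-ranking on unit vectors, and whose realizations all satisfy $R>0$ and $D\le16R$.

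*Proof.* For each realization, let $\varrho$ be the least median of $D(q',x')$ over uniform pairs with $q'^\top x'=-3/4$. Fix $x,z$ with $|x^\top z|\le1/2$. Lemma 2 gives $\mathbb P[D(x,z)\ge D(q',x')]\le C\delta$. Given $h$, we have $D(q',x')\le\varrho$ with probability at least $1/2$. Therefore $\mathbb P[D(x,z)\ge\varrho]\le C\delta$.

Call $x$ *central* if $D(x,z)<\varrho$ for more than half of all $z$. By Chebyshev's inequality, $|x^\top z|>1/2$ for at most a third of all $z$. By Markov's inequality, each fixed $x$ is therefore central except with probability $C\delta$. Applying it again, the non-central points have measure at most $1/8$, except with probability $C\delta\le1/2$.

Condition on this event, and give every non-central point the codeword of one fixed central point. The new code fails on each triple with probability at most $C\delta$. Any two central points are within $\varrho$ of a common $z$, so now $D<2\varrho$ everywhere, and in particular $\varrho>0$. At least a quarter of the pairs with inner product $-3/4$ still have $D\ge\varrho$. Hence $2R\ge K-\psi(-3/4)\ge\varrho/4$. $\square$

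**Lemma 4.** For each integer $1\le p\le d/12$, some realization of the code in Lemma 3 satisfies
$$\|G-\psi\|_{2p}\le CR\big(\epsilon+\delta^{1/(2p)}\big).$$

*Proof.* Fix $q,x$ with $\sigma^3\ge64\epsilon$, and put $t^\pm=t\pm16\epsilon/\sigma$. Given $h$, let $\xi^\pm$ be the fraction of pairs $(q',x')$ with inner product $t^\pm$ for which the comparison in Lemma 2 fails. Any two scores differ by at most $16R$, so averaging over these pairs gives
$$\psi(t^-)-16R\xi^-\le G(q,x)\le\psi(t^+)+16R\xi^+ .$$
By Lemma 1(a) and (1), $|\psi(t^\pm)-\psi(t)|\le CR\epsilon\sigma^{-5}$. With $\xi=\max\{\xi^+,\xi^-\}$, we obtain
$$|G(q,x)-\psi(t)|\le CR(\epsilon\sigma^{-5}+\xi).$$
When $\sigma^3<64\epsilon$ this holds with $\xi=0$, because the left side is at most $16R$.

Since $0\le\xi\le1$, Lemma 2 gives $\mathbb E_h\|\xi\|_{2p}^{2p}\le C\delta\|\sigma^{-1}\|_1\le C\delta$. Choose a realization at or below this expectation and apply Lemma 1(c). $\square$

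### 4.2 High Frequencies

Fix an integer $L\ge1$, and let $V$ be the de la Vallée Poussin kernel. It is an even trigonometric polynomial with $\frac1{2\pi}\int_{-\pi}^{\pi}|V|\le3$. Its Fourier coefficients $\hat V(j)\in[0,1]$ equal $1$ for $|j|\le L$ and $0$ for $|j|\ge2L$. Define
$$T=I-\frac1{2\pi}\int_{-\pi}^{\pi}V(\theta)A_{\cos\theta}\,d\theta .$$
Each $A_t$ is a contraction, so $T$ has norm at most $4$ on every $L^p$, regardless of $d$. By Lemma 1(b), $T$ multiplies harmonics of degree $k$ by
$$m_k=\sum_jc_{kj}(1-\hat V(j))\ge0,$$
and $m_k=0$ for $k\le L$.

The next lemma adapts the subadditivity argument that Kindler and O'Donnell (2012) used for Fourier tails of Boolean functions.

**Lemma 5.** Every realization satisfies $\tau:=\sum_ka_km_k\ge R/(40L)$.

*Proof.* The mean of $D$ over pairs at angle $\theta$ is
$$\Phi(\theta)=\sum_{j\ge1}b_j(1-\cos j\theta),\qquad b_j=\sum_ka_kc_{kj}\ge0 .$$
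Put $B=\sum_{j\ge2L}b_j$, so that $\tau\ge B$. Dividing a random arc into $n$ equal parts and using the triangle inequality gives $\Phi(\theta)\le n\Phi(\theta/n)$.

For $0\le y\le\pi$ we have $1-\cos(y/5)\le y^2/50\le(1-\cos y)/10$. So for $0\le\alpha\le\pi/(2L)$, separating the terms with $j<2L$ gives
$$\Phi(\alpha)\le5\Phi(\alpha/5)\le\Phi(\alpha)/2+10B .$$
Thus $\Phi(\alpha)\le20B$, and $\Phi(\theta)\le2L\,\Phi(\theta/(2L))\le40LB$ for all $\theta\in[0,\pi]$. Finally, $R$ is the mean of $D$ over independent pairs, so $R\le\max\Phi$. $\square$

### 4.3 No Short Symmetric Code

We combine the lemmas using the tensor power method of Welch (1974) and Alon (2003).

**Theorem 4.1.** Consider a symmetric $(\epsilon,\delta)$-ranking code of length $K$.

- (i) If $d\ge C\log(1/\epsilon)$, then $K\ge c\min\{\epsilon^{-2},\delta^{-1}\}/\log^2(1/\epsilon)$.
- (ii) If $d\ge C\log(1/\epsilon)$ and $\delta\le\epsilon^2$, then
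$$K\ge\frac{c\,\min\{d,\log(1/\delta)\}}{\epsilon^2\log^3(1/\epsilon)} .$$
- (iii) If $\delta\le\epsilon^2$, then $K\ge c_d\,\epsilon^{-2+4/d}$, where $c_d>0$ depends only on $d$.

*Proof.* We may assume $\delta\le c$, since otherwise (i) is trivial and the other parts do not apply. Let $p\le d/12$ be $1$ or even, and take the realization from Lemma 4. Consider the kernel
$$N(q,x)=h(q)^\top(Th)(x),$$
which is $T$ applied to $G$ in the variable $x$.

The kernel $N^p$ is the inner product of the symmetric tensors $h(q)^{\otimes p}$ and $(Th)(x)^{\otimes p}$. Its integral operator therefore has rank at most $r=\binom{K+p-1}{p}$. Since $\mathbb E_xN(x,x)=\tau$, Jensen's inequality shows that its trace is $\mathbb E_xN(x,x)^p\ge\tau^p$. The trace is at most $\sqrt r$ times the Hilbert–Schmidt norm, and so
$$\|N\|_{2p}\ge\tau r^{-1/(2p)}\ge\tau\sqrt{\frac p{e(K+p)}} .$$

On the other hand, $N=\sum_{k>L}a_km_kP_k+T(G-\psi)$. Hence
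$$\|N\|_{2p}\le\tau\sup_{k>L}\|P_k\|_{2p}+4\|G-\psi\|_{2p}.$$
Dividing by $\tau$ and using Lemmas 4 and 5,
$$\sqrt{\frac p{e(K+p)}}\le\sup_{k>L}\|P_k\|_{2p}+CL\big(\epsilon+\delta^{1/(2p)}\big). \tag{2}$$
For $p=1$ we have $r=K$, and the left side can be replaced by $K^{-1/2}$.

For (i) and (ii), take $L=\lceil3\log(1/\epsilon)\rceil$. By Lemma 1(d), the supremum in (2) is at most $C\epsilon$ whenever $p\le d/(16\log(1/\epsilon))$. The choice $p=1$ proves (i), and also proves (ii) when $\ell<32\log(1/\epsilon)$.

Otherwise, let $p$ be the largest even integer not exceeding $\ell/(16\log(1/\epsilon))$. Then $\delta^{1/(2p)}\le\epsilon$, and (2) gives $p/(K+p)\le C\epsilon^2\log^2(1/\epsilon)$. For small $\epsilon$ the right side is below $1/2$, so $K\ge cp/(\epsilon^2\log^2(1/\epsilon))$. This is (ii).

For (iii), take $p=1$ and $L=\lceil\epsilon^{-2/d}\rceil$. Lemma 1(d) gives
$$K^{-1/2}\le C_dL^{-(d-2)/2}+CL\epsilon\le C_d'\,\epsilon^{1-2/d}.\qquad\square$$

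A mapping that preserves normalized angles to within $\epsilon$ is $(7\epsilon,0)$-ranking on unit vectors. So random hyperplanes are also nearly optimal among all binary embeddings of the sphere.

**Corollary 4.2.** Let $d\ge C\log(1/\epsilon)$, and let $h:\mathcal Y_\circ\to\{\pm1\}^K$ be measurable. If the normalized Hamming distance between $h(q)$ and $h(x)$ is always within $\epsilon$ of $\arccos(q^\top x)/\pi$, then $K\ge cd/(\epsilon^2\log^3(1/\epsilon))$.

### 4.4 ROLE-CODE

When $\delta$ is larger, a symmetric code can imitate an asymmetric one. We give each point a random *role*, and arrange for the rounding errors of different roles to be nearly orthogonal. Ahle et al. (2016) used a related idea, attaching nearly orthogonal vectors to distinct points, to symmetrize an ALSH.

We need the theorem of Spencer (1985): given $M$ subsets of a finite set, the set can be split into two parts so that each subset is halved up to an error of $C\sqrt M$.

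**Lemma 6.** For all integers $m,n\ge1$ there are random mappings $s_1,\dots,s_n:[-1,1]\to\{\pm1\}^m$ such that, for all $r\ne r'$ and all $u,v$, the error $s_r(u)^\top s_{r'}(v)-muv$ has mean zero and absolute value at most $\Delta=C\sqrt n\log^{5/2}(2m)$.

*Proof.* Let $k=\lceil\log_2m\rceil+1$ and $M=n(k+1)+1$. Put $\alpha_i=2^{-i}$ for $i\le k$, and $\alpha_{k+1}=2^{-k}$. For $r=1,\dots,n$ in turn, we partition $[m]$ into sets $I_{r,1},\dots,I_{r,k+1}$.

Start from $S_0=[m]$. At step $i\le k$, split $S_{i-1}$ so that it, and its intersection with each set of an earlier role, is halved up to $C\sqrt M$. A fair coin decides which part is $I_{r,i}$ and which is $S_i$. Finally, put $I_{r,k+1}=S_k$. Earlier errors are halved at each step, so for $r'<r$,
$$|I_{r,i}\cap I_{r',j}|=\alpha_i|I_{r',j}|+O(\sqrt M)=\alpha_i\alpha_jm+O(\sqrt M).$$
Given the earlier roles, each position belongs to $I_{r,i}$ with probability exactly $\alpha_i$.

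Write $u=\sum_{i\le k}2^{-i}\beta_i+2^{-k}u'$ with $\beta_i=\pm1$ and $|u'|\le1$. Let $\beta_{k+1}=\operatorname{sign}(u'-\omega_r)$, with $\omega_r$ independent and uniform on $[-1,1]$. Define $s_r(u)$ to equal $\beta_i$ on $I_{r,i}$.

Given the earlier roles, every coordinate of $s_r(u)$ has mean $u$, which proves the first claim. The second follows by summing over the $(k+1)^2$ intersections, since $|\sum_i\alpha_i\beta_i-u|\le1/m$. $\square$

To define ROLE-CODE, partition the ball into finitely many cells of diameter at most $\epsilon/8$. Let $\hat x$ be a fixed representative of the cell of $x$. Give each cell an independent uniform role in $[n]$, where $n=\lceil8/\delta\rceil$. Let $U$ be a uniform random rotation and $\Lambda^2=2\log(24d/\delta)$. Let $u_j(x)$ be $\sqrt d\,(U\hat x)_j/\Lambda$, clipped to $[-1,1]$. If the cell of $x$ has role $r$, then
$$h(x)=\big[s_r^{(1)}(u_1(x));\dots;s_r^{(d)}(u_d(x))\big],$$
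where the $d$ blocks use independent copies of Lemma 6.

**Theorem 4.3.** For $\delta>0$ and a suitable $m$, ROLE-CODE is a symmetric $(\epsilon,\delta)$-ranking code of length
$$O\Big(d+\frac{\sqrt{d/\delta}}{\epsilon}\log^4\frac d{\epsilon\delta}\Big).$$

*Proof.* Fix a triple as in Definition 1. Then $\hat q^\top\hat x\ge\hat q^\top\hat x'+\epsilon/2$. Also $q^\top x'\le1-\epsilon$, so $x'$ is not in the cell of $q$. Suppose first that $x$ is not in that cell either.

The role of $q$ differs from both other roles, except with probability $\delta/4$. By (3) in Appendix A, no coordinate of the three points is clipped, except with probability $\delta/4$. Condition on these two events. By Hoeffding's inequality, except with probability $\delta/2$, both $y\in\{x,x'\}$ satisfy
$$\big|G(q,y)-md\Lambda^{-2}\,\hat q^\top\hat y\big|\le\Delta\sqrt{2d\log(8/\delta)} .$$
Take $m=\lceil C\log^4(d/(\epsilon\delta))/(\epsilon\sqrt{d\delta})\rceil$. The right side is then less than $md\epsilon/(4\Lambda^2)$, so the order is correct.

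If $x$ is in the cell of $q$, then $G(q,x)=md$, while the same estimate gives $G(q,x')<md$. The length is $K=md$. $\square$

**Corollary 4.4.** Let $\delta=\epsilon^a$ for a fixed $a>0$, and let $C\log(1/\epsilon)\le d\le\epsilon^{-o(1)}$. Symmetric $(\epsilon,\delta)$-ranking codes of length $\epsilon^{-2+\Omega(1)}$ exist if and only if $a<2$.

*Proof.* Apply Theorem 4.3 when $a<2$, and Theorem 4.1(i) when $a\ge2$. $\square$

## 5 Asymmetric Codes

An asymmetric code has two roles, query and item, which never coincide. To obtain a separation from Theorem 4.1, it is enough to combine two known devices.

### 5.1 UNARY-CODE

The first device is the derivation of Grothendieck's inequality from a Kashin decomposition (see Pisier, 2012). We use the theorem of Kashin (1977) in the following form. For an absolute constant $\kappa>0$, with probability greater than $1/2$, all vectors $z$ in a uniformly random $2d$-dimensional subspace of $\mathbb R^{3d}$ satisfy $\|z\|_1\ge\kappa\sqrt d\,\|z\|_2$.

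**Lemma 7.** There are mappings $u,v:\mathcal X_\bullet\to[-1,1]^{3d}$ with $u(x)^\top v(q)=\kappa^2d\,q^\top x$.

*Proof.* By a union bound, there is an orthogonal decomposition $\mathbb R^{3d}=E_0\oplus E_1\oplus E_2$ into $d$-dimensional spaces such that both $E_0\oplus E_1$ and $E_0\oplus E_2$ satisfy Kashin's inequality. Identify $\mathbb R^d$ with $E_0$.

On $E_0\oplus E_2$, the functional $z\mapsto\kappa\sqrt d\,x^\top z$ is bounded by $\|z\|_1$. By Hahn–Banach, it is represented by some $u(x)\in[-1,1]^{3d}$, and we take the one of least Euclidean norm. Then $u(x)-\kappa\sqrt d\,x\in E_1$. In the same way we obtain $v(q)-\kappa\sqrt d\,q\in E_2$. The claim follows from orthogonality. $\square$

The second device comes from deterministic bitstream arithmetic (Jenson and Riedel, 2016; Wu, 2021). One factor is written in unary, and the ones of the other are spread evenly. Take $u,v\in[-1,1]$ and independent $\omega,\omega'$ uniform on $[0,1)$. Let $k=\lfloor m(1+u)/2+\omega\rfloor$ and $\bar v=(1+v)/2$. For $j\in[m]$, define
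$$a_j(u)=\begin{cases}+1&j\le k\\-1&j>k,\end{cases}\qquad b_j(v)=2\big(\lfloor j\bar v+\omega'\rfloor-\lfloor(j-1)\bar v+\omega'\rfloor\big)-1 .$$
UNARY-CODE applies $a$ to each coordinate of $u(x)$ and $b$ to each coordinate of $v(q)$, with fresh $\omega,\omega'$ for each of the $3d$ coordinates.

**Theorem 5.1.** For a suitable $m$, UNARY-CODE is an $(\epsilon,\delta)$-ranking code of length $O(d+\sqrt{d\ell}/\epsilon)$.

*Proof.* The partial sum $B_i=\sum_{j\le i}b_j(v)=2\lfloor i\bar v+\omega'\rfloor-i$ has mean $iv$ and is within $2$ of it. Independently, $2k-m$ has mean $mu$ and is within $2$ of it. So $a(u)^\top b(v)=2B_k-B_m$ has mean $muv$ and is within $8$ of it.

Thus $G(q,x)-m\kappa^2d\,q^\top x$ is a sum of $3d$ independent centered terms bounded by $8$. Its absolute value is always at most $24d$. By Hoeffding's inequality, it is at most $\sqrt{384\,d\log(4/\delta)}$ except with probability $\delta/2$. Let $m$ be the least integer for which $m\kappa^2d\epsilon/2$ exceeds the smaller of these two bounds. The code is then $(\epsilon,\delta)$-ranking, and $K=3dm$. $\square$

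The proof does not need queries to be normalized. The dependence on $\epsilon$ cannot be improved. If $\delta<\epsilon/2$, some realization gives distinct scores to all the items $(j\epsilon-1)q$ with $0\le j\le2/\epsilon$, so $K\ge\lfloor2/\epsilon\rfloor$.

### 5.2 Theoretical Comparison

Dividing the bound of Theorem 4.1(ii) by that of Theorem 5.1 gives the separation.

**Corollary 5.2.** Let $\delta\le\epsilon^2$ and $C\log(1/\epsilon)\le d\le\ell/\epsilon^2$. Every symmetric $(\epsilon,\delta)$-ranking code is longer than UNARY-CODE by a factor of at least
$$\frac{c\sqrt{\ell/d}}{\epsilon\log^3(1/\epsilon)} .$$

For codes that never fail, this factor is $\Omega(1/(\epsilon\log^3(1/\epsilon)))$ in every dimension $d\ge C\log(1/\epsilon)$. By Theorem 4.1(iii), a factor $\Omega_d(\epsilon^{-1+4/d})$ remains in every fixed dimension $d\ge12$. These comparisons are asymptotic, and we have not evaluated the codes empirically.

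## 6 Conclusion

For Hamming ranking in dimension at least $C\log(1/\epsilon)$, we found the following:

- Among repetitions of a binary hash, SIMPLE-LSH is optimal up to a constant, and asymmetry does not help.
- Among all symmetric codes, SIMPLE-LSH is optimal up to $O(\log^3(1/\epsilon))$ when $\delta\le\epsilon^2$. It is beaten once $\delta$ exceeds $d\epsilon^2$ by a sufficient polylogarithmic factor.
- With both asymmetry and dependent bits, the length grows like $1/\epsilon$ instead of $1/\epsilon^2$, at every failure probability.

We have not determined the exact logarithmic factors in Theorem 4.1, the optimal symmetric length for $\delta>\epsilon^2$, or whether the factor $\sqrt{d\log(1/\delta)}$ in Theorem 5.1 is necessary when $\log(1/\delta)\ll d$.

## References

- Ahle, Pagh, Razenshteyn and Silvestri. On the complexity of inner product similarity join. PODS, 2016.
- Alon. Problems and results in extremal combinatorics I. *Discrete Math.*, 2003.
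- Alon and Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
- Atkinson and Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- Bachrach et al. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. RecSys, 2014.
- Bilyk and Lacey. One-bit sensing, discrepancy and Stolarsky's principle. *Sbornik: Mathematics*, 2017.
- Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
- Dirksen, Mendelson and Stollenwerk. Sharp estimates on random hyperplane tessellations. *SIAM J. Math. Data Sci.*, 2022.
- Huynh and Saab. Fast binary embeddings and quantized compressed sensing with structured matrices. *Comm. Pure Appl. Math.*, 2020.
- Jenson and Riedel. A deterministic approach to stochastic computation. ICCAD, 2016.
- Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
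- Kindler and O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC, 2012.
- Neyshabur and Srebro. On symmetric and asymmetric LSHs for inner product search. ICML, 2015.
- Neyshabur, Yadollahpour, Makarychev, Salakhutdinov and Srebro. The power of asymmetry in binary hashing. NIPS, 2013.
- Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
- Shrivastava and Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). NIPS, 2014.
- Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.
- Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- Wu. Dither computing: a hybrid deterministic-stochastic computing framework. ARITH, 2021.
- Yi, Caramanis and Price. Binary embedding: fundamental limits and fast algorithm. ICML, 2015.

## A Gegenbauer Estimates

Let $u_n$ be a coordinate of a uniform unit vector in $\mathbb R^n$. Then
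$$\mathbb P[|u_n|>y]\le2e^{-ny^2/2},\qquad\mathbb E(1-u_n^2)^{-s}\le2^s\quad\text{for integers }0\le s\le\tfrac{n-2}2. \tag{3}$$
The first bound is concentration on the sphere. For the second, $1-u_n^2$ has the law $\mathrm{Beta}(a,1/2)$ with $a=(n-1)/2$. The moment equals $\prod_{j=1}^s\frac{a+1/2-j}{a-j}$, and each factor is at most $2$.

Write $P_{k,d}$ to show the dimension. We use two classical identities (Atkinson and Han, 2012, Chapter 2):
$$P_{k,d}(t)=\mathbb E\,(t+i\sigma u_{d-1})^k,\qquad P_{k,d}'=\frac{k(k+d-2)}{d-1}P_{k-1,d+2}.$$
Note that $|t+i\sigma u|^2=1-\sigma^2(1-u^2)$.

*Proof of Lemma 1.* (a) For $k\ge2$,
$$|P_k'(t)|\le k^2\,\mathbb E\,e^{-(k-1)\sigma^2(1-u_{d+1}^2)/2}\le C\sigma^{-4}\,\mathbb E(1-u_{d+1}^2)^{-2}\le C\sigma^{-4}.$$
The cases $k=0,1$ are immediate. Also $P_k(0)=0$ for odd $k$, and $|P_k(0)|\le\mathbb Eu_{d-1}^2\le1/2$ for even $k\ge2$.

(b) The function $P_k(\cos\theta)$ is an even trigonometric polynomial of degree $k$, equal to $1$ at $\theta=0$. By the addition theorem, $P_k(q^\top x)$ is a positive semidefinite kernel. Its restriction to a great circle therefore has nonnegative Fourier coefficients.

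(c) Apply (3) with $n=d$ and $s=5p$, noting that $d\ge12p\ge10p+2$.

(d) The quantity $\|P_k\|_2^{-2}$ is the dimension of the space of harmonics of degree $k$, which is at least $\binom{k+d-2}k$. If $|t|,|u|\le1/2$, then $|t+i\sigma u|^2\le7/16\le(2/3)^2$. By (3), $|P_k(t)|\le(2/3)^k+2e^{-(d-1)/8}$ for $|t|\le1/2$. The remaining values of $t$ have probability at most $2e^{-d/8}$, and there $|P_k|\le1$. $\square$
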